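# Provable Training of a ReLU Gate by Plain S.G.D. with Large Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that unmodified stochastic gradient descent (S.G.D.) trains a single ReLU gate under *every* centrally symmetric distribution on the unit sphere exactly when its step size $\eta$ lies in $(1,2)$. The initialization is a small random perturbation of an arbitrary point. For smaller steps, S.G.D. is known to fail on such data with probability exponentially close to one.

If the inputs span the space, S.G.D. recovers the true weight to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps. It also recovers it approximately under an adaptive data-poisoning attack of any probability below one. For symmetric data this answers a question of Karmakar and Mukherjee, who proved such guarantees for a non-gradient algorithm. Without symmetry, we prove linear-time recovery from clean labels, with $\eta$ near $2$, whenever their condition holds for every nonzero weight.

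We also determine the cost of the step size. For $\eta\ge3/2$, fitting all but an $\epsilon$ fraction of the inputs costs a factor $\exp(\Theta((2-\eta)/\epsilon))$ in the worst case, when very small nonzero labels are rare. The main proof runs S.G.D. backwards in time.

## 1. Introduction

Neural networks are trained by S.G.D., often with steps close to the largest stable ones. The smallest non-convex instance of this practice is

$$\min_{w\in\mathbb R^n}\ \tfrac12\,\mathbb E\big[(\mathrm{ReLU}(w^\top x)-y)^2\big],\qquad y=\mathrm{ReLU}(w_*^\top x).$$

Even here, the guarantees that hold for broad classes of distributions concern other algorithms. S.G.D. uses an example only when its gate is open, that is, when $w^\top x>0$. It can therefore ignore forever a set of examples that it gets wrong. GLM-Tron [1] and Convotron [2] avoid this by deleting the gate from the update.

Karmakar and Mukherjee [3] instead let the label decide the gate. On clean data their *label-gated algorithm* replaces $\mathbf 1\{w^\top x>0\}$ by $\mathbf 1\{y>0\}$. Assuming

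$$\lambda_{\min}\big(\mathbb E[\mathbf 1\{w_*^\top x>0\}\,xx^\top]\big)>0,\tag{1}$$

it converges from any starting point in *linear time*, meaning $O(\log(1/\epsilon))$ steps. Under a slightly stronger condition it tolerates poisoned labels. They observed that S.G.D. behaves almost identically in experiments, noted that no such guarantees were known for it, and asked whether the two processes are provably close.

Known counterexamples [4, 5] suggest a negative answer, even for the uniform distribution on the vectors $\pm\mathbf e_i$. We show that on symmetric data the failure comes from the step being too small.

### 1.1 A summary of our results

Throughout, inputs have unit length and each step uses one example. Dividing a clean example $(x,y)$ by $\|x\|$ preserves both realizability and symmetry. A distribution is *symmetric* if $x$ and $-x$ have the same law.

*Firstly,* in Section 2 we prove convergence for every symmetric distribution, every $w_*$ and every $\eta\in(1,2)$. The bound is linear in the dimension when the fraction of badly fitted inputs is fixed. It is polynomial in all parameters when $\eta$ is near $2$ and very small nonzero labels are rare.

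*Secondly,* in Section 3 we prove linear-time recovery of $w_*$, and approximate recovery under an adversary who sees the iterates. On the Boolean cube, for example, $O(n\log(1/\epsilon))$ clean examples suffice for every $w_*$.

*Thirdly,* in Section 3.1 we show that, on clean data and under a mild moment condition, S.G.D. makes exactly the label-gated updates after a finite time. In Section 3.2 we replace symmetry by condition (1) for all nonzero weights.

*Lastly,* in Section 3.3 we show that the range of $\eta$ is exact and that the exponential dependence on $(2-\eta)/\epsilon$ is necessary. We also show that an attack of probability one separates S.G.D. from the label-gated algorithm.

### 1.2 Comparison to earlier and concurrent literature

Gaussian inputs are treated in [6, 7]. Yehudai and Shamir [4] prove convergence of gradient methods when two-dimensional marginals have densities bounded below near the origin, and the initial point is closer to $w_*$ than the origin is. Their result with high probability over the initialization needs spherical symmetry. Frei, Cao and Gu [8] obtain rates polynomial in $1/\epsilon$, with a similar spread condition for the ReLU. Young's recent analysis [9] covers product distributions and smooth activations, and excludes the ReLU. We need neither a density, nor independence, nor a favourable start.

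The closest work is that of Wu et al. [5]. They prove risk bounds for GLM-Tron under symmetry conditions, and show that S.G.D. has constant expected risk on noiseless data supported on $\pm\mathbf e_i$. That failure occurs for $\eta\le1$. We show that no symmetric counterexample exists for $1<\eta<2$.

Several of our ingredients have precedents. Over-relaxed projections, and the monotonicity in Lemma 2.1, go back to Motzkin and Schoenberg [10]. Related monotonicity for a neuron is used in [4, 8]. Large steps are shown to escape certain local minima in [11]. Our comparison of a process with its time reversal follows the fluctuation identities of statistical physics [12]. It is also a form of entropy compression, which Schwartzman [13] applied to S.G.D. under an assumption of local progress.

## 2. S.G.D. under an arbitrary symmetric distribution

Let $\mathcal D$ be a distribution on the unit sphere of $\mathbb R^n$. The letter $C$ denotes sufficiently large absolute constants.

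> **Algorithm 1: Plain S.G.D. on a ReLU gate**
>
> 1. **Input:** a step size $\eta$, any point $\bar w$, and a radius $\nu>0$.
> 2. Draw $w_0$ uniformly from the ball of radius $\nu$ around $\bar w$.
> 3. For $t=0,1,\ldots$, draw $x_t\sim\mathcal D$, receive $y_t$, and set
> $$w_{t+1}=w_t-\eta\,\mathbf 1\{w_t^\top x_t>0\}\,(w_t^\top x_t-y_t)\,x_t.$$

Write $d_t=\|w_t-w_*\|$ and $R=\|\bar w-w_*\|+\nu$, so that $d_0\le R$. In this section the labels are *clean*: $y_t=\mathrm{ReLU}(w_*^\top x_t)$.

**Lemma 2.1.** Let $a=w_*^\top x_t$ and $b=w_t^\top x_t>0$. If $y_t$ is clean, then

$$d_{t+1}^2=d_t^2-\eta(2-\eta)(b-y_t)^2-2\eta\, b\max\{-a,0\}.$$

Thus for $\eta\in(0,2)$ the distance to $w_*$ never increases. The difficulty is that it may stall. Define

$$\mathrm{Err}_r(w)=\mathbb P_x\big[|(w-w_*)^\top x|>r\big],\qquad m(r)=\mathbb P_x\big[0<|w_*^\top x|<r\big].$$

**Theorem 2.2 (Large steps train a ReLU gate on all symmetric data. Proof in Appendix A).** Let $\mathcal D$ be symmetric, $w_*\in\mathbb R^n$, $\eta\in(1,2)$, $r>0$ and $\epsilon,\delta\in(0,1)$. Put $\Delta=\log\frac1{\eta-1}+2m(r)$. If

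$$T\ge C\left[\frac n\epsilon\log\frac{2R}\nu+\frac{e^{4\Delta/\epsilon}}{\epsilon^2}\Big(\frac{R^2}{(2-\eta)r^2}+\log\frac2\delta\Big)\right],$$

then with probability at least $1-\delta$,

$$\frac1T\sum_{t<T}\mathrm{Err}_r(w_t)<\epsilon .$$

**Remark.** *Firstly,* the mean squared prediction error of $w_t$ is at most $r^2+R^2\,\mathrm{Err}_r(w_t)$.

*Secondly,* $m(r)\le1$ always. For fixed $\eta,\epsilon,\delta$ and the natural scale $r=\Theta(R/\sqrt n)$, the bound is therefore $O(n\log(2R/\nu))$, uniformly over $\mathcal D$ and $w_*$.

*Thirdly,* let $\epsilon\le1/2$, take $\eta=2-\epsilon$, and suppose $m(r)\le\epsilon$. Then $\Delta\le4\epsilon$, and the bound becomes

$$O\Big(\frac n\epsilon\log\frac{2R}\nu+\frac{R^2}{\epsilon^3r^2}+\frac1{\epsilon^2}\log\frac2\delta\Big).$$

Such an $r$ always exists, since $m(r)\to0$ as $r\to0$. If any weight is perturbed by $\mathcal N(0,s^2I/n)$, then $\mathbb E\,m(r)\le r\sqrt n/s$ for every $\mathcal D$. So $r=\epsilon\delta s/\sqrt n$ works with probability at least $1-\delta$.

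**Corollary 2.3.** The risk of Algorithm 1 tends to zero almost surely for every symmetric $\mathcal D$ and every $w_*$ if and only if $1<\eta<2$.

The idea of the proof is as follows. Suppose S.G.D. has stalled, so that a fresh input rarely causes a large step. Then on many inputs $x$ the gate is barely open, although the true gate is firmly closed. A step with $\eta>1$ on such an input overshoots and opens the gate on $-x$, where the residual is large.

The pair $\pm x$ just used can therefore cause a large step from the new iterate, while a fresh pair rarely can. This means that the iterate records information about each such input. Steps that nearly preserve volume erase little information, and a bounded region stores only a limited amount. So the stall must end.

## 3. Linear-time recovery of the weight, with and without a data-poisoning attack

We use the following version of the oracle of [3]. At each step it tosses an independent coin $\alpha_t\in\{0,1\}$ with $\mathbb P[\alpha_t=1]=\beta$, and returns

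$$y_t=\mathrm{ReLU}(w_*^\top x_t)+\alpha_t\xi_t,\qquad \xi_t\in\{\xi^1(x_t),\ldots,\xi^M(x_t)\}\subset[-\theta_*,\theta_*].$$

Here $\xi^1,\ldots,\xi^M$ are fixed measurable functions. The adversary chooses among them knowing $w_*$, $w_t$, $x_t$ and the whole past. Only $\log M$ enters our bounds, so this covers all perturbations of finite bit length. An input-dependent attack probability $\beta(x)\le\beta$ is covered by including $0$ among the choices.

**Definition 1.** The distribution $\mathcal D$ is *$(\gamma,\mu)$-spanning*, for $\gamma,\mu>0$, if $\mathbb P[|v^\top x|>\gamma]\ge\mu$ for every unit vector $v$.

**Theorem 3.1 (Recovery of the weight by plain S.G.D. Proof in Appendix B.1).** Let $\mathcal D$ be symmetric and $(\gamma,\mu)$-spanning. Let $\eta\in(1,2)$, $\beta\in[0,1)$, $\epsilon\in(0,R]$ and $\delta\in(0,1)$. Put

$$q=\frac{(1-\beta)\mu}2,\qquad \Delta=\log\frac1{\eta-1}+2m(2\gamma R)+2\beta\log(2M),$$

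and suppose that

$$T\ge C\left[\frac{n\log\frac{2R}\nu+\log(2M)\log\frac2\delta}{q}+\frac{e^{2\Delta/q}}{q^2}\Big(\frac{\log(2R/\epsilon)}{(2-\eta)\gamma^2}+\log\frac2\delta\Big)\right].$$

**Case I: Clean labels** ($\beta=0$, $M=1$). We have $\mathbb P[\|w_T-w_*\|\le\epsilon]\ge1-\delta$.

**Case II: Poisoned labels.** The same conclusion holds provided that $\epsilon\ge8\theta_*\beta T/\delta$.

**Remark.**

**(a)** *Condition (1) suffices.* It implies $\lambda:=\lambda_{\min}(\mathbb E[xx^\top])>0$. Since $\lambda\le\lambda/2+\mathbb P[(v^\top x)^2>\lambda/2]$, we may take $\gamma^2=\mu=\lambda/2$. If also $\mathbb E(v^\top x)^4\le C_4(\mathbb E(v^\top x)^2)^2$ for all $v$, the Paley–Zygmund inequality allows $\mu=1/(4C_4)$.

**(b)** *Example.* The uniform distribution on $\{\pm1\}^n/\sqrt n$ has $\lambda=1/n$ and $C_4=3$. For every $w_*$ and every fixed $\eta\in(1,2)$, Case I needs

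$$O\big(n\log(2R/\nu)+n\log(2R/\epsilon)+\log(2/\delta)\big)$$

examples.

**(c)** The factor $e^{2\Delta/q}$ is an absolute constant once $2-\eta$, $\beta\log(2M)$ and $m(2\gamma R)$ are at most $q$. The last condition can always be met by decreasing $\gamma$.

**(d)** With the other parameters fixed, Case II attains error $O(\theta_*\beta\log\frac1{\theta_*\beta})$ as $\theta_*\beta\to0$. The guarantee of [3] has no logarithmic factor, and it allows mini-batches and real-valued perturbations. We do not claim those features here.

### 3.1 S.G.D. eventually coincides with the label-gated algorithm

**Corollary 3.2 (Proof in Appendix B.2).** In Case I, suppose also that $\mathbb E\log(1/|w_*^\top x|)<\infty$. Then almost surely

$$\mathbf 1\{w_t^\top x_t>0\}=\mathbf 1\{y_t>0\}\quad\text{for all sufficiently large }t.$$

From that time on, the trajectory of S.G.D. is exactly a trajectory of the label-gated algorithm on the same examples.

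### 3.2 Distributions without symmetry

Suppose that (1) holds for every nonzero weight. Then $\mathbb E[\mathrm{ReLU}(u^\top x)\,|v^\top x|]$ is positive and continuous on pairs of unit vectors. Call its minimum $2\gamma$. The integrand is at most $1$, and it is at most $\gamma$ unless both factors are at least $\gamma$. Hence

$$\mathbb P\big[u^\top x\ge\gamma,\ |v^\top x|\ge\gamma\big]\ge\gamma\quad\text{for all unit }u,v.\tag{2}$$

**Theorem 3.3 (Proof in Appendix B.3).** Let $\mathcal D$ satisfy (2), let the labels be clean, and let $0<2-\eta\le\gamma^3/20$. For every $w_*$, $\epsilon\in(0,R]$ and $\delta\in(0,1)$, we have $\mathbb P[\|w_T-w_*\|\le\epsilon]\ge1-\delta$ whenever

$$T\ge\frac{C}{(2-\eta)\gamma^{16}}\log\frac{2R}{\epsilon\delta}.$$

### 3.3 Near-optimality of Theorems 2.2 and 3.1

**Theorem 3.4 (The exponential factor is necessary. Proof in Appendix B.4).** Let $\eta\in(1,2)$, $\epsilon\in(0,1/4]$, $n\ge1+\epsilon^{-2}$ and $r=1/(10\sqrt{n-1})$. There are a symmetric $\mathcal D$ and a unit vector $w_*$ with $m(r)=0$ for which the following holds. With clean labels, $\bar w=-w_*$ and $\nu=r/2$, for every $T\ge1$,

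$$\mathbb P\big[\mathrm{Err}_r(w_t)\ge\epsilon\text{ for all }t\le T\big]\ge1-6T\exp\Big(-\frac{2-\eta}{16000\,\epsilon}\Big).$$

For $\eta\ge3/2$ and $m(r)=0$, Theorem 2.2 has $\Delta\le2(2-\eta)$. The two exponents therefore agree up to a constant. In particular, a polynomial bound for all symmetric distributions and all starting points forces $\eta\to2$ as $\epsilon\to0$.

Three simple examples account for the remaining hypotheses. In each, $w_*=(1,\ldots,1)/\sqrt n$ and $\bar w=0$. With probability $1-2^{-n}$ some coordinate of $w_0$ is negative, and we check that it never becomes positive.

* **Small steps** [5]. Let $\mathcal D$ be uniform on $\{\pm\mathbf e_i\}$ and $\eta\le1$. A negative coordinate $i$ changes only on the input $-\mathbf e_i$, which multiplies it by $1-\eta\ge0$.
* **An attack of probability one.** Keep this $\mathcal D$, and take $\eta\in(1,2)$ and $\nu=\theta_*$. Let the adversary add $\theta_*$ to every label. A negative coordinate starts at distance less than $\theta_*$ from $-\theta_*$, and each update shrinks that distance. So the error stays at least $1/\sqrt n$ however small $\theta_*$ is, while the label-gated algorithm attains error $O(\theta_*)$.
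* **Condition (1) for one weight only** [4]. Let $\mathcal D$ be uniform on $\{\mathbf e_i\}$. Then (1) holds, but a negative coordinate is never updated, for any $\eta$.

## 4. Conclusion

On symmetric data, the gate in the S.G.D. update does not have to be deleted or replaced. A step long enough to overshoot gives global convergence, linear-time recovery and tolerance to poisoning. The examples of Section 3.3 mark where S.G.D. and the label-gated algorithm differ.

Two questions remain open. The first is whether the term $m(r)$ can be removed from the exponent. The second is whether steps near $2$ succeed on every distribution under which distinct weights define distinct gates. That class contains the distributions of both Theorem 3.1 and Theorem 3.3.

## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 2.1

Expanding the square gives

$$d_{t+1}^2=d_t^2-2\eta(b-y_t)(b-a)+\eta^2(b-y_t)^2.$$

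Substitute $y_t=a$ if $a\ge0$, and $y_t=0$ otherwise. ∎

A poisoned step differs from the clean one by a vector of length at most $\eta\theta_*$. So for $\eta\in(0,2)$ we always have

$$d_{t+1}\le d_t+2\theta_*\alpha_t.\tag{3}$$

### A.2 A symmetric form of the iteration

In this subsection and the next, $\mathcal D$ is symmetric, $\kappa:=\eta-1\in(0,1)$, and the oracle is that of Section 3.

Draw independent triples $\omega_t=(z_t,c_t,\alpha_t)$ with independent components, where $z_t\sim\mathcal D$ and $c_t$ is a fair bit. With $\mathrm{sgn}(0)=1$, set

$$x_t=(2c_t-1)\,\mathrm{sgn}(w_t^\top z_t)\,z_t.$$

Let $\mathcal F_t$ be the history before step $t$. Given $\mathcal F_t$, $z_t$ and $\alpha_t$, the input $x_t$ is $\pm z_t$ with equal probability. By symmetry this construction has the law of Algorithm 1.

For a pair $(w,z)$, write $a=w_*^\top z$ and $b=w^\top z$. If $b\ne0$, the gate is open exactly when $c=1$. A clean step with $c=1$ is

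$$w'=w-\eta\big(b-a\mathbf 1\{ab>0\}\big)z.\tag{4}$$

Define the residual $\mathrm{res}(w,z)=|b-a\mathbf 1\{ab>0\}|$. By Lemma 2.1, the step (4) satisfies

$$\|w'-w_*\|^2\le\|w-w_*\|^2-(2-\eta)\,\mathrm{res}(w,z)^2.\tag{5}$$

### A.3 The time-reversal estimate

Let $r_0>0$, and let $r(w)\in[0,r_0]$ be a nondecreasing function of $\|w-w_*\|$. Define

$$L(w)=\mathrm{Err}_{r(w)}(w),\qquad U(w)=\{z:\mathrm{res}(w,z)\ge r(w)/3\},\qquad p(w)=\mathcal D(U(w)).$$

The number of large clean steps is

$$N=\#\{t<T:\ c_t=1,\ \alpha_t=0,\ z_t\in U(w_t)\}.$$

**Proposition A.1.** Let $\mu\in(0,1]$ and $\ell\ge1$. Put

$$q=\frac{(1-\beta)\mu}2,\qquad\Delta=\log\frac1\kappa+2m(r_0)+2\beta\log(2M),\qquad K=1+\frac{2\Delta}q.$$

With probability at least $1-5e^{-\ell}$, the following implication holds. If $d_T\le2R$ and $\sum_{t<T}L(w_t)\ge\mu T$, then

$$T\le\frac4q\Big(n\log\frac{2R}\nu+\ell\log(2M)\Big)+\frac{16e^K}{q^2}(N+\ell).\tag{6}$$

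**Proof.** Let $\zeta=q/8$ and $X_t=\mathbf 1\{z_t\in U(w_{t+1})\}$. Note that $X_t$ tests the input of step $t$ against the iterate *after* that step.

*Step 1: weights on the preimages.* Fix $\omega=(z,c,\alpha)$. Off the hyperplane $b=0$, every possible update is given by one of finitely many *branches*. A branch is an affine map $\Psi_i$ with a domain $O_i$. Its linear part is $I-c\eta zz^\top$, whose determinant has absolute value $\kappa^c$. We give each branch a weight $\pi_i(w)$ as follows.

| Case | Branches | Weight |
|---|---|---|
| $c=0$ | the identity | $1$ |
| $c=1$, $\alpha=1$ | one for each sign of $b$ and each choice of the adversary | $1/(2M)$ |
| $c=1$, $\alpha=0$, $a=0$ | the single linear map (4) | $1$ |
| $c=1$, $\alpha=0$, $0<\lvert a\rvert<r_0$ | one for each sign of $ab$ | $1/2$ |
| $c=1$, $\alpha=0$, $\lvert a\rvert\ge r_0$ | one for each sign of $ab$ | $1-\zeta$ if $\mathrm{res}(w,z)<r_0/2$, and $\zeta$ otherwise |

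We claim that for every $w'$,

$$\sum_{i:\ w'\in\Psi_i(O_i)}\pi_i(\Psi_i^{-1}w')\le1.\tag{7}$$

Only the last row needs an argument. Let $b'=z^\top w'$. A preimage with $ab<0$ has residual $|b'|/\kappa$, and one with $ab>0$ has residual $|b'-a|/\kappa$. These two numbers add up to at least $|a|\ge r_0$. So at most one of them is below $r_0/2$, which proves (7).

*Step 2: a bound on a weighted density.* Let $\pi^{(t)}$ be the weight of the branch used at step $t$, taken to be $1$ if $w_t^\top z_t=0$. Define

$$H(z,w')=\exp\big(K\mathbf 1\{z\in U(w')\}-e^Kp(w')\big),\qquad W_t=\prod_{s<t}\pi^{(s)}\kappa^{c_s}H(z_s,w_{s+1}).$$

For every fixed $w'$,

$$\mathbb E_zH(z,w')=\big(1+(e^K-1)p(w')\big)e^{-e^Kp(w')}\le1.\tag{8}$$

Let $f$ be the reciprocal of the volume of the initial ball. We show by induction that for every Borel set $A$,

$$\mathbb E\big[W_t\mathbf 1\{w_t\in A\}\big]\le f\,\mathrm{vol}(A).\tag{9}$$

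This holds for $t=0$. Assume it for $t$. Since $W_t>0$, the law of $w_t$ is absolutely continuous, so $w_t^\top z_t\ne0$ almost surely. The triple $\omega_t$ is independent of $(W_t,w_t)$. Bounding the adversary's choice by the sum over all its choices gives

$$\mathbb E\big[W_{t+1}\mathbf 1\{w_{t+1}\in A\}\big]\le f\,\mathbb E_\omega\sum_i\int_{O_i}\pi_i(w)\,H(z,\Psi_iw)\,\mathbf 1\{\Psi_iw\in A\}\,\kappa^c\,dw.$$

Substitute $w'=\Psi_iw$, so that $dw'=\kappa^c\,dw$. By (7) and (8), the right side is at most

$$f\int_A\mathbb E_zH(z,w')\,dw'\le f\,\mathrm{vol}(A).$$

This proves (9). The substitution is the time reversal: after it, $z$ is averaged with the *next* iterate held fixed.

Apply (9) to the ball of radius $2R$ around $w_*$, and use Markov's inequality. Outside an event of probability $e^{-\ell}$, the condition $d_T\le2R$ implies $W_T\le e^\ell(2R/\nu)^n$. Taking logarithms,

$$K\sum_{t<T}X_t\le n\log\frac{2R}\nu+\ell+e^K\sum_{t=1}^Tp(w_t)+\sum_{t<T}\log\frac1{\pi^{(t)}\kappa^{c_t}}.\tag{10}$$

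*Step 3: overshooting.* We claim that almost surely

$$\mathbb E[X_t\mid\mathcal F_t]\ge\tfrac{1-\beta}2\,L(w_t).\tag{11}$$

Fix $w=w_t$ and $r=r(w)$. Consider $z$ with $b\ne0$ and $|b-a|>r$.

If $z\in U(w)$, then $c=0$ gives $X_t=1$. This outcome has probability $1/2$.

Otherwise $\mathrm{res}(w,z)<r/3$. The residual equals $|b-a|$ when $ab>0$ or $a=0$, so we must have $ab<0$. Hence $|b|<r/3$ and $|a|>2r/3$. With probability $(1-\beta)/2$ the step is (4), which gives $b'=-\kappa b$. Now $b'$ has the sign of $a$. Therefore

$$\mathrm{res}(w',z)=|a|-\kappa|b|>r/3\ge r(w')/3,$$

where the last inequality uses (5). So again $X_t=1$, and (11) follows.

*Step 4: counting.* We apply Lemma C.1 four times, each with failure probability $e^{-\ell}$.

First, if $\sum_{t<T}L(w_t)\ge\mu T$, then (11) gives $\sum_{t<T}X_t\ge qT/2-\ell$.

Second, step $t$ is counted in $N$ with conditional probability $\frac{1-\beta}2p(w_t)\ge q\,p(w_t)$. Hence

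$$\sum_{t=1}^Tp(w_t)\le1+\frac{2(N+\ell)}q.$$

Third, at most $2\beta T+\ell$ steps have $\alpha_t=1$. Fourth, at most $2m(r_0)T+\ell$ steps have $0<|w_*^\top z_t|<r_0$.

A step that receives the weight $\zeta$ in the last row of the table is counted in $N$. Also $\log\frac1{1-\zeta}\le2\zeta$. Therefore

$$\sum_{t<T}\log\frac1{\pi^{(t)}\kappa^{c_t}}\le\Delta T+\ell\,(1+\log(2M))+\frac{qT}4+N\log\frac8q.$$

Insert these bounds in (10), and use $KqT/2=qT/2+\Delta T$. This gives

$$\frac{qT}4\le n\log\frac{2R}\nu+\ell\log(2M)+(K+2)\ell+e^K+\frac{2e^K(N+\ell)}q+N\log\frac8q.$$

Since $K,\ell\ge1$ and $q\le1/2$, we have $(K+2)\ell+e^K\le2e^K\ell/q$ and $\log(8/q)\le2e^K/q$. This proves (6). ∎

### A.4 Proofs of Theorem 2.2 and Corollary 2.3

Apply Proposition A.1 with $\beta=0$, $M=1$, $r(w)=r_0=r$, $\mu=\epsilon$ and $\ell=\log(5/\delta)$. By (5),

$$d_T\le R,\qquad N\le\frac{9R^2}{(2-\eta)r^2}.$$

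For the stated $T$, inequality (6) is therefore false. Hence $\sum_{t<T}L(w_t)<\epsilon T$ with probability at least $1-\delta$. This proves the theorem.

For the corollary, first let $\eta\in(1,2)$, and let $P$ be the projection onto the span of the support of $\mathcal D$. All updates lie in this span, so $\|P(w_t-w_*)\|$ is nonincreasing. The second-moment matrix is positive definite on the span. As in Remark (a) of Section 3, $\mathcal D$ is then $(\gamma,\mu)$-spanning there for some $\gamma,\mu\in(0,1)$.

Suppose that $\|P(w_t-w_*)\|\ge s>0$ for all $t$ with positive probability. On that event $\mathrm{Err}_{\gamma s}(w_t)\ge\mu$ for all $t$, which contradicts the theorem for small $\delta$. So the risk tends to zero almost surely.

For $\eta\le1$, use the first example of Section 3.3. For $\eta\ge2$, use the same distribution with $w_*=0$. No coordinate then ever decreases in absolute value. ∎

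## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 3.1

Let $S=2\theta_*\sum_{t<T}\alpha_t$. In Case I, $S=0$. In Case II, Markov's inequality gives

$$\mathbb P[S>\epsilon/2]\le4\theta_*\beta T/\epsilon\le\delta/2.$$

Apply Proposition A.1 with

$$r(w)=\gamma\min\{\|w-w_*\|,2R\},\qquad r_0=2\gamma R,\qquad\ell=\log(10/\delta).$$

With probability at least $1-\delta$, its implication holds and $S\le\epsilon/2$. We work on this event. By (3), $d_t\le2R$ for all $t\le T$.

Suppose that $d_t>\epsilon/2$ for all $t\le T$. Then $L(w_t)\ge\mu$ by Definition 1. By (5), each step counted in $N$ lowers $\log d_t$ by at least $(2-\eta)\gamma^2/18$. By (3), all the increases of $\log d_t$ add up to at most $2S/\epsilon\le1$. Hence

$$N\le\frac{18\,(1+\log(2R/\epsilon))}{(2-\eta)\gamma^2}.$$

Then (6) contradicts the choice of $T$.

So $d_t\le\epsilon/2$ for some $t\le T$, and (3) gives $d_T\le\epsilon/2+S\le\epsilon$. ∎

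### B.2 Proof of Corollary 3.2

For a small enough $s>0$ and all large $T$, Case I applies with $\epsilon=Re^{-sT}$ and $\delta=e^{-sT}$. By the Borel–Cantelli lemma, almost surely $d_t\le Re^{-st}$ for all large $t$.

The moment condition gives $\sum_t\mathbb P[|w_*^\top x|\le Re^{-st}]<\infty$. So almost surely $|w_*^\top x_t|>d_t$ for all large $t$. For those $t$, the numbers $w_t^\top x_t$ and $w_*^\top x_t$ have the same sign. ∎

### B.3 Proof of Theorem 3.3

Write $\rho_t=\|w_t\|$, $a_t=w_*^\top x_t$ and $b_t=w_t^\top x_t$. Each update is piecewise affine with invertible pieces. So the law of $w_t$ is absolutely continuous, and almost surely $w_t\notin\{0,w_*\}$ for all $t$.

*Progress away from the origin.* Apply (2) in the directions of $w_t$ and $w_t-w_*$. With conditional probability at least $\gamma$, we have $b_t\ge\gamma\rho_t$ and $|b_t-a_t|\ge\gamma d_t$. In that case $|b_t-y_t|\ge\gamma\min\{\rho_t,d_t\}$.

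If $\rho_t\ge\gamma\|w_*\|$, then $d_t\le2\rho_t/\gamma$. Lemma 2.1 then gives

$$\mathbb E[d_{t+1}^2\mid\mathcal F_t]\le\big(1-(2-\eta)\gamma^5/4\big)\,d_t^2.\tag{12}$$

This settles the case $w_*=0$. Otherwise, rescale so that $\|w_*\|=1$.

*Escape from the origin.* Restart the clock at any time and condition on the past. Let $\tau$ be the first time with $\rho_\tau\ge\gamma$, and let $\sigma=\min\{\tau,T_1\}$ with $T_1=\lceil C\gamma^{-11}\rceil$. We show that $\mathbb E\sigma\le T_1/2$.

Put $\zeta=\gamma^3/20$. We call a step $t<\sigma$

* *good* if $b_t\ge\gamma\rho_t$ and $|a_t|\ge\gamma$;
* a *push* if it is good and $a_t<0$;
* *near* if $b_t>0$ and $\zeta\rho_t<a_t\le3\rho_t/\gamma^2$;
* *far* if $b_t>0$ and $a_t>3\rho_t/\gamma^2$.

By (2), each step is good with conditional probability at least $\gamma$. Whenever $a_t>b_t>0$, we have

$$\rho_{t+1}\ge b_t+\eta(a_t-b_t)>a_t.\tag{13}$$

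So a good step that is not a push gives $\tau=t+1$, and there is at most one such step. In particular $\mathbb E[\#\text{pushes}]\ge\gamma\,\mathbb E\sigma-1$.

Let $\phi_t=w_t^\top w_*/\rho_t\in[-1,1]$. Consider a step with an open gate that is neither near nor far, so that $y_t\le\zeta\rho_t$. The vector $w_t-\eta b_tx_t$ has length between $(\eta-1)\rho_t$ and $\rho_t$. Hence $|\rho_{t+1}/\rho_t-1|\le3\zeta$, which gives

$$|\phi_{t+1}-w_{t+1}^\top w_*/\rho_t|\le3\zeta.$$

The increment $(w_{t+1}-w_t)^\top w_*=-\eta(b_t-y_t)a_t$ is at least $-2\zeta\rho_t$, and for a push it is at least $\gamma^2\rho_t$. Thus

$$\phi_{t+1}-\phi_t\ge\gamma^2\,\mathbf 1\{\text{push}\}-5\zeta.$$

A near or far step lowers $\phi_t$ by at most $2$. Summing over $t<\sigma$ and taking expectations,

$$\tfrac34\gamma^3\,\mathbb E\sigma\le3+2\,\mathbb E[\#\text{near}]+2\,\mathbb E[\#\text{far}].\tag{14}$$

To bound the two counts, let $G_t=1-d_t^2=2w_t^\top w_*-\rho_t^2$. For $t<\sigma$ we have $|G_t|\le3\rho_t$. By Lemma 2.1, $G_t$ is nondecreasing, and a push raises it by at least $2\gamma^2\rho_t$.

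*Near steps.* Let $a=w_*^\top x$ for a fresh input $x$, and let $\mathrm{clip}$ be the projection onto $[-1,1]$. Define

$$F(G)=\mathbb E_x\Big[\mathbf 1\{a>0\}\,\mathrm{clip}\Big(\frac{\zeta G}{5a}\Big)\Big],\qquad n_t=\mathbb P_x\big[\zeta\rho_t<a\le3\rho_t/\gamma^2\big].$$

The function $F$ is nondecreasing, with values in $[-1,1]$. If $a>\zeta\rho_t$, no clipping occurs for $G\in[G_t,G_t+2\gamma^2\rho_t]$. So a push raises $F(G_t)$ by at least $2\zeta\gamma^4n_t/15$.

The sum of $n_t$ over pushes is therefore at most $300\gamma^{-7}$, and the sum over good steps is at most $301\gamma^{-7}$. It follows that

$$\mathbb E[\#\text{near}]\le\mathbb E\sum_{t<\sigma}n_t\le301\gamma^{-8}.$$

*Far steps.* Suppose that step $t$ is far and step $t+1$ is a push. By (13),

$$G_{t+2}\ge-3\rho_t+2\gamma^2a_t>\gamma^2a_t.$$

Every later far step $s$ then has $a_s>3\rho_s/\gamma^2\ge G_s/\gamma^2>a_t$. So the far steps followed by a push form a strictly increasing subsequence of the i.i.d. sequence $(a_t)_{t<T_1}$. By Lemma C.2, their expected number is at most $7\sqrt{T_1}$.

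Every far step with $t+1<\sigma$ is followed by a good step with conditional probability at least $\gamma$. Therefore

$$\gamma\,(\mathbb E[\#\text{far}]-1)\le7\sqrt{T_1}+1.$$

*Conclusion.* Now (14) gives $\mathbb E\sigma=O(\gamma^{-11}+\gamma^{-4}\sqrt{T_1})$. This is at most $T_1/2$ when the constant in $T_1$ is large. Hence $\mathbb P[\tau<T_1]\ge1/2$.

By (12) and the monotonicity of $d_t$, each block of $T_1$ steps multiplies $\mathbb E d_t^2$ by at most $1-(2-\eta)\gamma^5/8$. For the stated $T$ we get $\mathbb Ed_T^2\le\epsilon^2\delta$, and Markov's inequality finishes the proof. ∎

### B.4 Proof of Theorem 3.4

Put $k=n-1$, $\mu=2\epsilon$, $\Lambda=(2-\eta)/\mu$ and $\bar r=\sqrt{1-r^2}$. Then $k\ge\Lambda^2$. We may assume $6e^{-\Lambda/8000}<1$, since otherwise the claim is empty.

Let $g$ be uniform on the unit sphere of $\mathbb R^k$. With probability $1-\mu$, let $\mathcal D$ output $(0,g)$. With probability $\mu$, let it output the *rare* input $\pm(r,\bar rg)$ with a uniform sign. Take $w_*=\mathbf e_1$, so that $m(r)=0$.

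We use the form (4), which is unchanged by $z\mapsto-z$. While the first coordinate of the iterate is negative, write

$$w=(-u,\ urs),\quad u>0,\ s\in\mathbb R^k,\qquad V=\|s\|^2,\qquad h=s^\top g.$$

Let $V_*=2000k/\Lambda$, so that $2V_*\le k$. Initially $V\le1\le V_*$. We stop the process when $V>2V_*$, or just before using a rare input with $|h|>1$.

A step with $c=1$ on $(0,g)$ leaves $u$ unchanged and lowers $V$ by $\eta(2-\eta)h^2$.

On $z=(r,\bar rg)$ with $|h|\le1$, we have $a=r$ and $b=-ur(1-\bar rh)<0$. A step with $c=1$ then gives

$$u'=u\big(1-\eta r^2(1-\bar rh)\big)\ge u(1-4r^2),\qquad u's'=u\big(s+\eta\bar r(1-\bar rh)g\big).$$

The last vector in parentheses differs from $s$ only along $g$, and its component along $g$ has absolute value at most $3$. Since $V\le k$ and $r^2=1/(100k)$,

$$V'\le\frac{V+9}{(1-4r^2)^2}\le V+10.$$

We use three standard facts about the sphere:

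$$\mathbb Eh^2=V/k,\qquad\mathbb Eh^4\le3(V/k)^2,\qquad\mathbb P[|h|>1]\le2e^{-k/(2V)}.$$

The Paley–Zygmund inequality gives $\mathbb P[h^2\ge V/(2k)]\ge1/12$. So when $V\ge V_*$, the value of $V$ falls by at least $1000\mu$ with probability at least $1/48$. It rises with probability at most $\mu/2$. Since $100\mu\le1$,

$$\mathbb E\,e^{(V'-V)/10}\le1+\frac\mu2(e-1)-\frac{1-e^{-100\mu}}{48}\le1+\mu-\frac{50\mu}{48}\le1.$$

When $V<V_*$, we have $e^{V'/10}\le e\cdot e^{V_*/10}$. So at time $T$ the stopped process satisfies $\mathbb Ee^{V/10}\le(1+eT)e^{V_*/10}$. The probability of stopping because $V>2V_*$ is thus at most

$$4Te^{-V_*/10}\le4Te^{-200\Lambda}.$$

While $V\le2V_*$, we have $\mathbb P[|h|>1]\le2e^{-\Lambda/8000}$. The total probability of stopping by time $T$ is therefore at most $6Te^{-\Lambda/8000}$.

If the process has not stopped, a fresh rare input has $|h|\le1$ with probability at least $2/3$, and then $|b-a|>r$. Hence $\mathrm{Err}_r(w_t)\ge2\mu/3\ge\epsilon$ for all $t\le T$. ∎

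## Appendix C. Two Standard Counting Estimates

**Lemma C.1.** For $t<T$, let $Y_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable, and let $p_t=\mathbb E[Y_t\mid\mathcal F_t]$. Each of the following holds with probability at least $1-e^{-\ell}$:

$$\sum_tY_t\le2\sum_tp_t+\ell,\qquad\qquad\sum_tp_t\le2\sum_tY_t+2\ell.$$

**Proof.** For every real $s$, $\mathbb E[e^{sY_t}\mid\mathcal F_t]\le\exp((e^s-1)p_t)$. So $\exp\big(s\sum_tY_t-(e^s-1)\sum_tp_t\big)$ has mean at most $1$. Apply Markov's inequality with $s=1$ and with $s=-1$. ∎

**Lemma C.2.** The longest strictly increasing subsequence of $T$ i.i.d. real random variables has expected length at most $7\sqrt T$.

**Proof.** A subsequence of length $j$ exists with probability at most $\binom Tj/j!\le(e^2T/j^2)^j$. This is at most $4^{-j}$ for $j\ge2e\sqrt T$. Summing over $j$ bounds the expectation by $2e\sqrt T+1\le7\sqrt T$. ∎
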